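# The Social Optimum under Machine-Dependent Priority Lists: Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of minimizing the sum of completion times of $n$ jobs when every machine processes the jobs assigned to it in the order of its own priority list. For identical and for related machines, we give a polynomial-time $n^{\epsilon}$-approximation for every fixed $\epsilon>0$, and an $O(\log n)$-approximation in quasi-polynomial time. Both are best possible, already on identical machines. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $n^{o(1)}$, and for some constant $c>0$ it is NP-hard to achieve ratio $c\log n$. On identical machines we also determine, under ETH, the time needed: $n^{\Theta(1/\epsilon)}$ for ratio $n^\epsilon$ with small fixed $\epsilon$, and $n^{\Theta(\log n/\log\log n)}$ for ratio $\log^2 n$. The main algorithmic tool is a polynomial-time approximation scheme for any fixed number of machines, which may be unrelated.

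## 1 Introduction

Minimizing the sum of completion times is one of the basic tractable problems in scheduling. On identical machines the shortest-processing-time rule is optimal [7], and on unrelated machines the problem reduces to bipartite matching [3]. Both results assume that the scheduler chooses the order of the jobs on each machine. When the machines have service policies of their own, the scheduler chooses only the assignment.

Ravindran Vijayalakshmi, Schröder and Tamir [15] studied the scheduling game in which every machine has an arbitrary priority list. They measured its equilibria against the best assignment that respects the lists, and they posed the computation of this social optimum as their first open problem. The makespan does not depend on the lists, so the question concerns the sum of completion times. In a later paper [16] they showed that some variants are polynomially solvable and others are APX-hard. To our knowledge, the order of magnitude of the best achievable ratio for arbitrary lists was not known.

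In this paper we determine it, under standard complexity assumptions. The answer depends strongly on whether polynomial or quasi-polynomial time is allowed.

### 1.1 The Model

We use the notation of [15]. There is a set $N$ of $n\ge2$ jobs and a set $M$ of $m$ machines. Job $i$ takes rational time $p_{ij}\ge0$ on machine $j$. The machines are *related* if $p_{ij}=p_i/s_j$ for sizes $p_i$ and speeds $s_j>0$, and *identical* if in addition all speeds are $1$. In general they are *unrelated*. The priority list of machine $j$ is a bijection $\pi_j:N\to\{1,\dots,n\}$, and $\pi_j(i)$ is the *position* of $i$ on $j$.

A schedule $\sigma\in M^N$ assigns a machine to each job. If $\sigma_i=j$, the completion time of $i$ is
$$C_i(\sigma)=\sum_{i':\ \sigma_{i'}=j,\ \pi_j(i')\le\pi_j(i)}p_{i'j}.$$
The cost of $\sigma$ is $\sum_iC_i(\sigma)$, and $OPT$ is the minimum cost. Thus every pair $(i',i)$ on a common machine $j$ with $\pi_j(i')\le\pi_j(i)$ contributes $p_{i'j}$ to the cost.

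SPT and LPT denote orders of non-decreasing and non-increasing size. Logarithms are binary, and all algorithms are deterministic. Running times omit a factor polynomial in the input length, whose exponent is an absolute constant. QP is the class of problems solvable in quasi-polynomial time. ETH states that, for some $\gamma>0$, 3SAT on $v$ variables cannot be solved in time $O(2^{\gamma v})$.

### 1.2 Our Contribution

Table 1 summarizes our results. All the algorithms allow arbitrary lists and arbitrary processing times.

| Machines | Time | Ratio achieved | Lower bound |
|---|---|---|---|
| Fixed number, unrelated | polynomial | $1+\epsilon$ | exponent must grow with $m$ (ETH) |
| Identical or related | polynomial | $n^\epsilon$ | no $n^{o(1)}$ (ETH) |
| Identical or related | quasi-polynomial | $O(\log n)$ | $\Omega(\log n)$ (NP $\not\subseteq$ QP) |
| Unrelated | polynomial | $n$ | no $n^{1-\epsilon}$ (P $\ne$ NP) |

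*Table 1: Approximability of the social optimum. Here $\epsilon>0$ is any constant.*

$(i)$ For a fixed number of unrelated machines we give a polynomial-time approximation scheme (Section 2). A natural approach is to guess how far down its list each machine has advanced at each of $\Theta(\log n)$ points in time. This gives $n^{\Theta(m\log n)}$ possibilities. We show that, for fixed $m$ and $\epsilon$, each guess needs only a constant number of bits on average. The point is to describe positions relative to a shrinking set of jobs that have not yet been offered a cheap place.

$(ii)$ For any number of related machines, we reduce the instance to one with few unrelated machines (Section 3). This yields the ratios $n^\epsilon$ and $O(\log n)$.

$(iii)$ We prove matching lower bounds on identical machines (Section 4). For identical machines the running times match as well. Under ETH, ratio $n^\epsilon$ takes time $n^{\Theta(1/\epsilon)}$ for small fixed $\epsilon$. Likewise, ratio $\log^c n$ takes time $n^{\Theta(\log n/\log\log n)}$ for every fixed $c\ge2$.

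On identical machines, the instances that rule out ratio $n^{o(1)}$ have neither very few nor many machines. With a fixed number there is an approximation scheme, and with at least $\log n$ there is a simple $O(\log n)$-approximation. The hardness lies in between.

### 1.3 Related Work

The closest work is [16]. It classifies variants of our problem by machine type and by the structure of the lists, including common lists, LPT lists and a constant number of priority classes. Bosman et al. [2] gave a constant-factor approximation for the weighted sum of completion times on identical machines that share one list. Theorem 4.1 shows that this does not extend to individual lists unless P = NP, even without weights. Berger et al. [1] considered a common list with deadlines.

It is shown in [15] that the best *Nash equilibrium* on identical machines is NP-hard to approximate within any constant. That reduction uses the equilibrium condition to keep jobs on their intended machines. For the social optimum, the objective alone must do this.

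Several of our ingredients are standard. Geometric time intervals in linear programs appear in Hall et al. [11], and independent rounding for completion times in Schulz and Skutella [17]. Recovering a shrinking candidate set from a short certificate is in the spirit of Kleitman and Winston [13]. Our reduction from Clique treats non-edges as forbidden boxes, as Chan [4] did for Klee's measure problem.

Directed Steiner Tree has a similar pair of algorithms, with ratio $n^\epsilon$ in polynomial time and polylogarithmic ratio in quasi-polynomial time [5]. Conditional separations between the two time bounds were recently reported for that problem [18], and are known for Densest $k$-Subgraph with perfect completeness [14]. We do not use these results.

## 2 An Approximation Scheme for Few Machines

In this section the machines are unrelated. For use in Section 3, we also allow a *fee* $c_{ij}\ge0$ for assigning job $i$ to machine $j$. The cost of $\sigma$ is then $\sum_i(C_i(\sigma)+c_{i\sigma_i})$. The parameter $\epsilon$ below may be large.

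**Theorem 2.1.** *Let $\epsilon>0$ be rational, $R=1+\epsilon$ and $\delta=\min\{\epsilon,1\}$. Let $L$ be the least integer with $R^{L-1}\ge n/\delta$. On $m$ unrelated machines with fees, a schedule of cost at most $R(1+9\delta)\,OPT$ can be computed in time*
$$(2mR/\delta)^{O(mL)}\,(nm)^{O(m/\delta)}.$$

**Proof:** Let $\Lambda=\sum_i\min_j(p_{ij}+c_{ij})$. Clearly $OPT\ge\Lambda$, and sending every job to its minimizer costs at most $n\Lambda$. We may therefore assume $\Lambda>0$. By trying $O(\log n)$ values, we may also assume that we know a number $V$ with $OPT\le V\le2\,OPT$. For $1\le a\le L$, put
$$T_a=R^{a-1}\frac{\delta V}{n},\qquad \Delta_a=\frac{\delta V}{mLT_a},\qquad d_a=\lfloor\Delta_a\rfloor+1.$$
Note that $L\ge2$, $V\le T_L<RV$ and $R/\epsilon\le2/\delta$.

A *certificate* consists of:

1. a set $H$ of at most $m/\delta$ jobs, and a machine $h(i)$ for each $i\in H$;
2. non-negative integers $u_{j,a}$ and $w_a$, for $j\in M$ and $1\le a<L$.

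It is *short* if the sum of all these integers is at most $U=22m^3R^2L/\delta^4$.

Algorithm 1 turns a certificate into *levels* $\ell_{ij}\in\{1,\dots,L\}$, which are non-decreasing along each list, and numbers $W_1,\dots,W_L$. Intuitively, machine $j$ reaches position $q_{j,a}$ by time $T_a$, and at most $W_a$ jobs are processed at level $a$ or later.

> **Algorithm 1** (Decoding a certificate)
>
> Set $A_1=N$, $W_1=n$, and $q_{j,0}=0$ for all $j$. For $a=1,\dots,L-1$, perform the following round.
>
> 1. For each machine $j$, sort $A_a$ by $\pi_j$, and let $g$ be the position on $j$ of its $(u_{j,a}d_a)$-th job. Take $g=0$ if $u_{j,a}=0$, and reject the certificate if there is no such job. Set $q_{j,a}=\max\{q_{j,a-1},g\}$. Set $\ell_{ij}=a$ for all $i\in N$ with $q_{j,a-1}<\pi_j(i)\le q_{j,a}$.
> 2. Obtain $A_{a+1}$ from $A_a$ by removing each job $i\notin H$ for which some machine $j$ has $\ell_{ij}$ already defined and
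> $$c_{ij}+p_{ij}(1+W_{\ell_{ij}})\le\delta T_a.\tag{1}$$
> 3. Set $W_{a+1}=w_am\Delta_a$.
>
> Finally, set all undefined levels to $L$.

We then solve a linear program in variables $x_{ij},z_{ij}\ge0$. Both variables place job $i$ on machine $j$. With $x_{ij}$, the job uses up part of the machine's load budget. With $z_{ij}$, it instead pays for the delay that it causes. The objective is to minimize
$$\sum_{i,j}\Big[(c_{ij}+T_{\ell_{ij}})(x_{ij}+z_{ij})+p_{ij}(1+W_{\ell_{ij}})z_{ij}\Big]+\sum_{i\notin H}\sum_jp_{ij}x_{ij}.$$
The constraints are $\sum_j(x_{ij}+z_{ij})=1$ for all $i$, $x_{i,h(i)}=1$ for $i\in H$, and
$$\sum_{i:\ \ell_{ij}\le a}p_{ij}x_{ij}\le T_a\qquad\text{for all }j\text{ and }a,\tag{2}$$
$$\sum_{(i,j):\ \ell_{ij}\ge a}(x_{ij}+z_{ij})\le W_a\qquad\text{for all }a.\tag{3}$$

**Claim 2.2.** *A feasible solution can be rounded, in polynomial time, to a schedule whose cost is at most its objective value.*

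**Proof:** Independently for each job, choose one of its variables with probability equal to its value, and use the corresponding machine. Call the job an $x$-job or a $z$-job accordingly. The expected fees are $\sum_{i,j}c_{ij}(x_{ij}+z_{ij})$. We divide the pairs $(i',i)$ that contribute to the completion times into three kinds.

- *The job $i'$ is a $z$-job.* Given that $i'$ is a $z$-job on $j$, the expected number of jobs after it is at most $W_{\ell_{i'j}}$, by (3). These pairs contribute at most $\sum_{i',j}p_{i'j}(1+W_{\ell_{i'j}})z_{i'j}$ in expectation.
- *The job $i'$ is an $x$-job, and $i'\ne i$ or $i\in H$.* Given that $i$ is on $j$, the expected total processing time of these jobs $i'$ is at most $T_{\ell_{ij}}$, by (2). Here we use independence, and that jobs of $H$ are assigned deterministically. These pairs contribute at most $\sum_{i,j}T_{\ell_{ij}}(x_{ij}+z_{ij})$.
- *The job $i'=i\notin H$ is an $x$-job.* These pairs contribute $\sum_{i\notin H}\sum_jp_{ij}x_{ij}$.

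So the expected cost is at most the objective value. It is an explicit quadratic polynomial in the probabilities, and the method of conditional expectations removes the randomness. ∎

We now construct a good certificate. Fix an optimal schedule $\sigma^*$. Write $C_i^*=C_i(\sigma^*)$ and $C^*=\sum_iC_i^*\le V$, and let $n_a$ be the number of jobs with $C_i^*>T_a$. Take
$$H=\{i: C_i^*>\delta V/m\},\qquad h(i)=\sigma_i^*,\qquad w_a=\Big\lceil\frac{n_a}{m\Delta_a}\Big\rceil+1.$$
Then $|H|\le m/\delta$ and $W_{a+1}\ge n_a+m\Delta_a$. The jobs outside $H$ complete by time $\delta V/m$, so
$$\sum_{i\notin H}p_{i\sigma_i^*}\le\delta V.\tag{4}$$

Let $t_{j,a}$ be the largest $t\in\{0,\dots,n\}$ such that the jobs that $\sigma^*$ assigns to $j$ in positions at most $t$ have total processing time at most $T_a$. Round by round, choose
$$u_{j,a}=\big\lfloor\,|\{i\in A_a:\pi_j(i)\le t_{j,a}\}|\,/\,d_a\big\rfloor.$$
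Since $t_{j,a}$ is non-decreasing in $a$, induction gives $q_{j,a}\le t_{j,a}$. Moreover, at most $d_a-1\le\Delta_a$ jobs of $A_a$ have positions in $(q_{j,a},t_{j,a}]$ on $j$.

Write $\ell^*(i)=\ell_{i\sigma_i^*}$. From $q_{j,a}\le t_{j,a}$ and $T_L\ge V$, we get
$$\sum_{i:\ \sigma_i^*=j,\ \ell^*(i)\le a}p_{ij}\le T_a\qquad\text{for all }j\text{ and }a\le L.\tag{5}$$
Let $r(i)$ be the largest $a$ with $i\in A_a$, and let $e(i)=\min\{r(i),\ell^*(i)\}$.

**Claim 2.3.** *For $a<L$, at most $n_a+m\Delta_a$ jobs have $e(i)>a$. Also, $\sum_iT_{e(i)}\le R(C^*+\delta V)$.*

**Proof:** Suppose $e(i)>a$, and let $j=\sigma_i^*$. Then $i\in A_a$ and $\pi_j(i)>q_{j,a}$. If $\pi_j(i)>t_{j,a}$, then $C_i^*>T_a$. Otherwise $i$ is one of at most $\Delta_a$ jobs for machine $j$. This proves the first statement.

For every job $i$, the sum of $\epsilon T_a=T_{a+1}-T_a$ over the indices $a<L$ with $T_a<C_i^*$ is at most $RC_i^*$. Hence
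$$\sum_{a<L}\epsilon T_an_a\le RC^*.\tag{6}$$
Using $T_am\Delta_a=\delta V/L$, we obtain
$$\sum_iT_{e(i)}\le nT_1+\sum_{a<L}\epsilon T_a(n_a+m\Delta_a)\le\delta V+RC^*+\epsilon\delta V=R(C^*+\delta V).\qquad∎$$

**Claim 2.4.** *For this certificate, the linear program has a solution of value at most $R(1+9\delta)\,OPT$.*

**Proof:** If $\ell^*(i)\le r(i)$, set $x_{i\sigma_i^*}=1$. This covers all jobs of $H$, since they have $r(i)=L$. Otherwise $e(i)=r(i)<L$, and $i$ was removed in round $e(i)$ because some machine $j$ satisfied (1). In that case set $z_{ij}=1$.

Constraints (2) follow from (5). Every job $i$ is placed at a level at most $e(i)$. So constraints (3) follow from Claim 2.3 and $W_1=n$.

A job of the first kind contributes $c_{i\sigma_i^*}+T_{e(i)}$ to the objective, plus $p_{i\sigma_i^*}$ if $i\notin H$. By (1), a job of the second kind contributes at most $(1+\delta)T_{e(i)}$. By (4) and Claim 2.3, the value is at most
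$$\sum_ic_{i\sigma_i^*}+\delta V+(1+\delta)R(C^*+\delta V)\le(1+\delta)R\,(OPT+2\delta V).$$
Finally, $V\le2\,OPT$ and $(1+\delta)(1+4\delta)\le1+9\delta$. ∎

The next claim is the reason that the algorithm runs in polynomial time.

**Claim 2.5.** *This certificate is short.*

**Proof:** By (6), $\sum_{a<L}T_an_a\le2V/\delta$. Therefore
$$\sum_{a<L}w_a\le\sum_{a<L}\Big(\frac{LT_an_a}{\delta V}+2\Big)\le\frac{4L}{\delta^2},$$
$$\sum_{a\le L}T_aW_a=\delta V+\frac{R\delta V}{L}\sum_{a<L}w_a\le\frac{5RV}{\delta}.\tag{7}$$

Next we bound $\sum_iT_{r(i)}$. The jobs of $H$ contribute at most $mRV/\delta$. The jobs with $r(i)=e(i)$ contribute at most $2RV$, by Claim 2.3. Any other job $i$ has $\ell^*(i)\le r(i)-1$ and was not removed in round $r(i)-1$. So (1) fails in that round for $j=\sigma_i^*$, which gives
$$T_{r(i)}\le\frac R\delta\Big(c_{i\sigma_i^*}+p_{i\sigma_i^*}+p_{i\sigma_i^*}W_{\ell^*(i)}\Big).$$
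Summed over all jobs, the first two terms in the parentheses give at most $V$. By (5) and (7), the third gives at most $m\sum_aT_aW_a\le5mRV/\delta$. Altogether, $\sum_iT_{r(i)}\le9mR^2V/\delta^2$. Hence
$$\sum_aT_a|A_a|=\sum_i\sum_{a\le r(i)}T_a\le\frac R\epsilon\sum_iT_{r(i)}\le\frac{18mR^2V}{\delta^3}.$$
Since $u_{j,a}\le|A_a|/\Delta_a=mLT_a|A_a|/(\delta V)$, it follows that $\sum_{j,a}u_{j,a}\le18m^3R^2L/\delta^4$. Adding the bound on $\sum_aw_a$ proves the claim. ∎

The algorithm tries all short certificates, rounds an optimal solution of each feasible program, and returns the best schedule. Claims 2.2, 2.4 and 2.5 give the ratio.

There are at most $(nm+1)^{m/\delta}$ choices of $H$ and $h$. With $D=(m+1)L$, the number of choices of the integers is at most
$$\binom{\lfloor U\rfloor+D}{D}\le\big(3(1+U/D)\big)^D=(2mR/\delta)^{O(mL)}.$$
This gives the running time. ∎

For the rest of this section and in Section 3, given an integer $k\ge1$, we write $R_k=\lceil n^{1/k}\rceil$. Note that $R_k\ge2$ and $n\le R_k^k\le2^kn$.

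**Corollary 2.6.** *On $m$ unrelated machines with fees, there are:*

*(a) for $0<\epsilon\le1$, a $(1+\epsilon)$-approximation in time $(n/\epsilon)^{O((m/\epsilon)\log(2m/\epsilon))}$;*

*(b) for every integer $k\ge1$, a $10R_k$-approximation in time $n^{O(m)}(2m)^{O(mk)}$.*

**Proof:** For (a), apply Theorem 2.1 with parameter $\epsilon/19$, so that $L=O(\epsilon^{-1}\log(n/\epsilon))$. For (b), apply it with $R=R_k$, so that $\delta=1$ and $L\le k+1$. ∎

## 3 Identical and Related Machines

Throughout this section, $k\ge1$ is an integer and $R=R_k$. We first show that on $k$ or more machines of similar speed, the lists cause only a limited loss. For a set $Y$ of jobs with sizes $p_{(1)}\ge p_{(2)}\ge\cdots$, define
$$\Phi_\mu(Y)=\sum_{r=1}^{|Y|}\Big(1+\frac r\mu\Big)p_{(r)}.$$

**Lemma 3.1.** *Consider $\mu$ related machines with speeds in $[s',s]$ and arbitrary lists, and a set $Y\subseteq N$.*

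*(a) Every schedule of $Y$ on these machines costs at least $\Phi_\mu(Y)/(2s)$.*

*(b) If $\mu\ge k$, a schedule of $Y$ of cost at most $2kR\,\Phi_\mu(Y)/s'$ can be computed in polynomial time.*

**Proof:** (a) A job that is $t$-th from the end on its machine contributes $t$ times its processing time. Each value of $t$ occurs at most $\mu$ times. So the cost is at least $\sum_r\lceil r/\mu\rceil p_{(r)}/s$, and $\lceil r/\mu\rceil\ge(1+r/\mu)/2$.

(b) For $b=1,\dots,k$, let group $b$ consist of the jobs of rank $r\in(R^{b-1},R^b]$, and add the job of rank $1$ to group $1$. Give each group $\lfloor\mu/k\rfloor\ge\mu/(2k)$ machines of its own, and spread its jobs evenly over them. The group of the job of rank $r$ has at most $Rr$ jobs. Its machine therefore holds at most $1+2kRr/\mu$ jobs. Whatever the list is, this job contributes at most $(1+2kRr/\mu)p_{(r)}/s'$ to the cost. ∎

**Theorem 3.2.** *On any number of identical machines, there is a $10kR$-approximation running in time $n^{O(k)}(2k)^{O(k^2)}$.*

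**Proof:** If $m\ge k$, Lemma 3.1 gives ratio $4kR$. Otherwise, apply Corollary 2.6(b). ∎

Related machines may have many very different speeds. The next lemma shows that few speed ranges are needed.

**Lemma 3.3.** *On related machines, one can find in polynomial time a subset of the machines whose speeds lie in at most $k$ intervals of the form $(s/n,s]$, and on which the optimum is at most $3R\cdot OPT$.*

**Proof:** Let $j_1$ be a fastest machine. Let $j_{b+1}$ be a fastest machine of speed at most $s_{j_b}/n$, as long as one exists. If $j_{k+1}$ does not exist, keep all machines. Otherwise, discard the machines of speed at most $s_{j_{k+1}}$. In both cases, the remaining speeds lie in the intervals $(s_{j_b}/n,s_{j_b}]$ with $b\le k$.

Suppose that $j_{k+1}$ exists. Let $\sigma^*$ be optimal, with completion times $C_i^*$, and let $V=OPT$. Let $\beta(i)$ be the largest $b\in\{1,\dots,k\}$ with $C_i^*\le V/R^{b-1}$. Since $R^k\ge n$,
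$$V/R^{\beta(i)-1}\le R\max\{C_i^*,V/n\}.\tag{8}$$
Move job $i$ to machine $j_{\beta(i)}$ if $\sigma_i^*$ was discarded, or if $\sigma_i^*=j_b$ with $\beta(i)<b\le k$.

Every moved job goes to a machine that is at least $n$ times faster. So the moved jobs have total processing time at most $V/n$ on their new machines. In particular, a job $i$ that is not moved completes by time $C_i^*+V/n$.

The jobs that stay on $j_b$ have $\beta(i)\ge b$, so their total processing time is at most $V/R^{b-1}$. By (8), a moved job $i$ thus completes by time $RC_i^*+RV/n+V/n$. Summing over all jobs gives at most $(2R+1)V\le3RV$. ∎

**Theorem 3.4.** *On any number of related machines, there is a $120kR^4$-approximation running in time $n^{O(k^3)}(2k)^{O(k^4)}$.*

**Proof:** Apply Lemma 3.3. Divide the remaining machines into at most $k^2$ classes, so that speeds within a class differ by a factor of at most $R$.

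Keep each class of fewer than $k$ machines unchanged, with zero fees. Replace each class of $\mu\ge k$ machines, with top speed $s$, by a single machine $j$ that has an SPT list and
$$p_{ij}=\frac{p_i}{\mu s},\qquad c_{ij}=\frac{p_i}{s}.$$
A set $Y$ costs exactly $\Phi_\mu(Y)/s$ on this machine. By Lemmas 3.1(a) and 3.3, the new instance has optimum at most $6R\cdot OPT$.

The new instance has at most $k^3$ machines, so Corollary 2.6(b) finds a schedule of cost at most $60R^2\cdot OPT$ in the stated time. Finally, distribute the jobs of each replacement machine over its class, using Lemma 3.1(b) with $s'=s/R$. This loses a factor of at most $2kR^2$. ∎

**Corollary 3.5.** *(a) For every fixed $\epsilon\in(0,1]$, ratio $n^\epsilon$ is achievable in time $n^{O(1/\epsilon)}$ on identical machines, and in time $n^{O(1/\epsilon^3)}$ on related machines.*

*(b) On related machines, ratio $O(\log n)$ is achievable in quasi-polynomial time.*

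*(c) On identical machines, ratio $\log^2n$ is achievable in time $n^{O(\log n/\log\log n)}$.*

**Proof:** Apply Theorems 3.2 and 3.4. For (a), take $k=\lceil5/\epsilon\rceil$. For (b), take $k=\lceil\log n\rceil$, so that $R=2$. For (c), take $k=\lceil\log n/\log\log n\rceil$, so that $R\le\log n+1$ and $k\log(2k)=O(\log n)$.

The ratios in (a) and (c) hold once $n$ exceeds a constant. Smaller instances are solved exactly by dynamic programming over subsets of jobs. ∎

## 4 Hardness of Approximating the Social Optimum

On identical machines we cannot forbid a job from using a machine, so our reductions must make unintended assignments expensive. They use the following gadget.

A *block* consists of $K$ jobs of size $1/K^2$, for some integer $K$. It has total size $1/K$. If a block of $K$ jobs precedes a block of $K'$ jobs on a machine, the resulting delay adds $K'/K$ to the cost. A *ladder* is a collection of blocks whose cardinalities grow geometrically. It is cheap in SPT order and expensive in LPT order.

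### 4.1 A Logarithmic Lower Bound

We use the following result of Feige [10]. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some constant $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least an $\eta$ fraction of the clauses.

**Theorem 4.1.** *There is a constant $c>0$ such that it is NP-hard to approximate $OPT$ on identical machines within a factor of $c\log n$. In particular, no quasi-polynomial-time algorithm achieves this ratio unless NP $\subseteq$ QP.*

**Proof:** Take such a formula, with $v$ variables and $5v/3$ clauses, where $v$ is large. Put $\lambda=2\lceil\log v\rceil$. A block of *height* $h$ has $2^h$ jobs of size $4^{-h}$. There is one machine for each of the $2v$ literals. The jobs are as follows.

1. Each variable has a ladder with one block of each height $1,\dots,\lambda$. It is *owned* by the machines of the two literals of the variable.
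2. Each clause has a ladder with one block of each height $2\lambda+1,\dots,3\lambda$. It is owned by the machines of the three literals of the clause.

The list of a machine has three parts. First comes the variable ladder that it owns, in SPT order. Next come the jobs of the clause ladders that it owns, merged in SPT order. Last come all other jobs, in LPT order. We have $n=O(v^7)$, so $\log n=O(\lambda)$.

**Claim 4.2.** *If the formula is satisfiable, then $OPT\le100v\lambda$.*

**Proof:** Fix a satisfying assignment. Put each variable ladder on the machine of its false literal, and each clause ladder on the machine of one of its true literals. Every machine then processes at most five ladders of a single kind, in SPT order.

On each machine there are at most $5\cdot2^h$ jobs of height $h$, and they complete by time $\sum_{h'\ge h}5\cdot2^{-h'}\le10\cdot2^{-h}$. At most $\lambda$ heights occur, so each machine costs at most $50\lambda$. ∎

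**Claim 4.3.** *If every assignment violates an $\eta$ fraction of the clauses, then $OPT\ge\eta^2v\lambda^2/144$.*

**Proof:** Consider a schedule. We may assume that its cost is below $v\lambda^2$.

Call a ladder *displaced* if each of its blocks has at least half of its jobs on machines that do not own the ladder. If a ladder is not displaced, some owner processes at least a sixth of one of its blocks. Fix such an owner and call it the *home* of the ladder.

A variable ladder and a clause ladder cannot have the same home. Otherwise, jobs of total size at least $2^{-\lambda}/6$ would precede at least $2^{2\lambda+1}/6$ jobs there. This would cost at least $v^2/18$, which exceeds $v\lambda^2$.

For each variable whose ladder has a home, make the home literal false. Set the other variables arbitrarily. If the ladders of a clause and of its three variables all have homes, then the home of the clause is a true literal. So if $D$ ladders are displaced, at most $5D$ clauses are violated. It follows that $D\ge\eta v/3$.

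Let $2^hy_{j,h}$ be the number of jobs of height $h$ on machine $j$ whose ladder $j$ does not own. Then $\sum_{j,h}y_{j,h}\ge D\lambda/2$. Machine $j$ processes these jobs in LPT order, so its cost is at least
$$\sum_h\frac{y_{j,h}^2}{2}+\sum_{h<h'}2^{h'-h}y_{j,h}y_{j,h'}\ \ge\ \frac12\Big(\sum_hy_{j,h}\Big)^2.$$
By the Cauchy–Schwarz inequality over the $2v$ machines, the total cost is at least $(D\lambda/2)^2/(4v)\ge\eta^2v\lambda^2/144$. ∎

The ratio between the two bounds is $\eta^2\lambda/14400=\Omega(\log n)$, which proves the theorem. ∎

### 4.2 Lower Bounds on the Running Time

The next reduction produces a much larger gap using few machines. It has jobs of size zero. Giving them size $1/n^2$ raises every cost by at most $1$, and the stated bounds remain valid.

**Theorem 4.4.** *Let $\Gamma$ be a graph on $\nu$ vertices, let $\kappa,Q\ge2$ be integers, and put $m=2\kappa$. One can construct, in time polynomial in its size, an instance with $m$ identical machines and $n\le3m^5\nu^4Q^m$ jobs such that:*

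*(a) if $\Gamma$ has a clique of size $\kappa$, then $OPT\le3m^2$;*

*(b) otherwise, $OPT\ge Q/m^2$.*

**Proof:** Let the vertices be $1,\dots,\nu$, and put $B=m\nu$. The machines are $t^+$ and $t^-$, for $t=1,\dots,\kappa$. There are three kinds of jobs.

1. *Ladders.* Each machine has its own ladder of $m$ blocks. Block $h$ has $K_h=B^4Q^h$ jobs of size $1/K_h^2$.
2. *Selectors.* For $1\le t\le\kappa$ and $0\le u\le\nu$, there is a job $b_{t,u}$ of size $1/B^2$.
3. *Tests.* For each $t<t'$ and each ordered pair $(u,u')$ of equal or non-adjacent vertices, there is a group of $QB^2$ jobs of size zero. We say that this group *mentions* $(t,u)$ and $(t',u')$.

There are at most $B$ selectors and at most $B^2/8$ groups. So there are at most $K_1$ selectors and tests in total, and $n\le2mK_m+K_1\le3m^5\nu^4Q^m$.

Let $Z_{t,u}$ be the set of tests whose group mentions $(t,u)$. Define the *cores* of the machines by
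$$t^+:\quad(b_{t,1},Z_{t,1},\ b_{t,2},Z_{t,2},\ \dots,\ b_{t,\nu},Z_{t,\nu}),$$
$$t^-:\quad(b_{t,\nu-1},Z_{t,\nu},\ b_{t,\nu-2},Z_{t,\nu-1},\ \dots,\ b_{t,0},Z_{t,1}).$$
The list of each machine consists of the following five parts, in this order:

1. the selectors outside its core;
2. its own ladder, in SPT order;
3. its core;
4. the tests outside its core;
5. the jobs of all other ladders, in LPT order.

Orders that are not specified are arbitrary.

**Claim 4.5.** *If $u_1,\dots,u_\kappa$ form a clique, then $OPT\le2m^2+3$.*

**Proof:** Put every ladder on its own machine. Put $b_{t,u}$ on $t^+$ if $u\ge u_t$, and on $t^-$ otherwise. Every selector is then in the core of its machine.

Since the $u_t$ form a clique, each group mentions some $(t,u)$ with $u\ne u_t$. Put the group on $t^+$ if $u<u_t$, and on $t^-$ if $u>u_t$. In both cases, no selector is processed before it.

The jobs of block $h$ complete by time $2/K_h$, so the ladder jobs cost at most $2m^2$. Each of the at most $K_1$ other jobs waits at most $2/K_1$ for a ladder, which adds at most $2$. The pairs of selectors add at most $1$. ∎

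**Claim 4.6.** *If some schedule costs less than $Q/m^2$, then $\Gamma$ has a clique of size $\kappa$.*

**Proof:** We first show that every machine $j$ processes at least $K_1/m$ jobs of its own ladder. For each of the $m$ blocks of this ladder, choose a machine that processes at least a $1/m$ fraction of it. If $j$ is never chosen, then two blocks $h<h'$ choose the same machine $j'\ne j$. Block $h$ precedes block $h'$ there, at a cost of at least $K_{h'}/(m^2K_h)\ge Q/m^2$. This is a contradiction.

It follows that every selector is on a machine whose core contains it. Otherwise it would delay at least $K_1/m$ jobs, at a cost of at least $QB^2/m$. In particular, $b_{t,0}$ is on $t^-$ and $b_{t,\nu}$ is on $t^+$. So every machine processes a selector from its core.

Let $u_t$ be the least $u$ such that $b_{t,u}$ is on $t^+$. Then $1\le u_t\le\nu$, and $b_{t,u_t-1}$ is on $t^-$. Hence on both $t^+$ and $t^-$, the set $Z_{t,u_t}$ is listed after a selector that the machine processes.

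Suppose that $u_t$ and $u_{t'}$ are equal or non-adjacent for some $t<t'$. Consider the group that mentions $(t,u_t)$ and $(t',u_{t'})$. On the four machines of $t$ and $t'$, it is listed after a processed selector. On every other machine it lies outside the core, so the same is true there. Each of its $QB^2$ jobs therefore completes no earlier than $1/B^2$, and the cost is at least $Q$. This is a contradiction, so $u_1,\dots,u_\kappa$ form a clique. ∎

As $m\ge4$, Claims 4.5 and 4.6 prove the theorem. ∎

**Theorem 4.7.** *Assume ETH. The following hold already on identical machines.*

*(a) There is $\gamma>0$ such that, for every sufficiently small fixed $\epsilon>0$, no algorithm achieves ratio $n^\epsilon$ in time $O(n^{\gamma/\epsilon})$, even when $m\le1/\epsilon$. In particular, no polynomial-time algorithm achieves ratio $n^{o(1)}$.*

*(b) For every fixed $c\ge1$, no algorithm achieves ratio $\log^cn$ in time $n^{o(\log n/\log\log n)}$.*

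**Proof:** Under ETH, there is $\gamma_0>0$ such that 3-colorability of $v$-vertex graphs cannot be decided in time $O(2^{\gamma_0v})$ [12]. We use the standard reduction to Clique (see [6, 8]).

Split the vertices into $\kappa$ parts of size at most $\lceil v/\kappa\rceil$. Let $\Gamma$ have a vertex for each proper 3-coloring of each part, and join compatible colorings of different parts. Add isolated vertices so that $\nu=\kappa3^{\lceil v/\kappa\rceil}$. Then $\Gamma$ has a clique of size $\kappa$ exactly when the original graph is 3-colorable. By Theorem 4.4, any algorithm with ratio below $Q/(3m^4)$ decides this.

(a) Let $\epsilon\le1/28$. Take $\kappa=\lfloor1/(14\epsilon)\rfloor$ and $Q=\lceil\nu^{1/m}\rceil$. Then $m\le1/(7\epsilon)$ and $1/\epsilon\le21\kappa$. For large $v$,
$$n\le3m^52^m\nu^5\le\nu^6\qquad\text{and}\qquad n^\epsilon\le\nu^{6/(7m)}<\frac{Q}{3m^4}.$$
An algorithm as in the statement would therefore decide 3-colorability in time
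$$O\big(\nu^{126\gamma\kappa+O(1)}\big)=O\big(3^{(126\gamma+O(1/\kappa))v}\big).$$
The constants hidden in the exponents are absolute. For small enough $\gamma$ and $\epsilon$, this is $O(2^{\gamma_0v})$, a contradiction.

(b) Take $\kappa=\lceil\sqrt{v/\log v}\,\rceil$ and $Q=\lceil v^{c+3}\rceil$. Then
$$\log n=O(\log\nu+m\log Q)=O\big(\sqrt{v\log v}\big).$$
For large $v$, we get $\log^cn\le v^c<Q/(3m^4)$. The total running time would be $2^{o(\log^2n/\log\log n)}=2^{o(v)}$, again a contradiction. ∎

With $Q=\lceil\nu^{1/m}\rceil$, Theorem 4.4 is also a parameterized reduction from Clique, which is W[1]-hard [9]. So the weaker assumption FPT $\ne$ W[1] already excludes every polylogarithmic ratio in polynomial time.

### 4.3 Unrelated Machines

The first step in the proof of Theorem 2.1 gives an $n$-approximation on any number of unrelated machines. For completeness, we record a simple reduction showing that this is essentially optimal.

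**Theorem 4.8.** *For every fixed $\epsilon>0$, it is NP-hard to approximate $OPT$ on unrelated machines within a factor of $n^{1-\epsilon}$, even if all lists are equal.*

**Proof:** Take a 3SAT formula with $v$ variables and $w\ge2$ clauses. Let $t=\lceil2/\epsilon\rceil$ and $K=(v+w)^t$. There is one machine per literal. Each variable has one job, which takes time $1$ on the machines of its two literals and time $K$ elsewhere. Each clause has $K$ jobs, which take time $0$ on the machines of its literals and time $1$ elsewhere. The common list starts with the variable jobs.

A satisfying assignment gives cost $v$, by placing variable jobs on false literals and clause jobs on true ones.

Conversely, suppose that a schedule costs less than $K$. Then every variable job is on one of its literals; make that literal false. Each clause has a job that completes before time $1$. This job must be on a true literal of the clause, so the formula is satisfied.

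Since $n\le(v+w)^{t+1}$, the gap $K/v$ exceeds $(v+w)^{t-1}\ge n^{1-\epsilon}$. ∎

## 5 Conclusion and Open Problems

We have determined how well the social optimum of [15] can be approximated for the sum of completion times. On identical and related machines, polynomial time allows ratio $n^\epsilon$ for every fixed $\epsilon>0$ but, under ETH, not ratio $n^{o(1)}$. Quasi-polynomial time allows ratio $\Theta(\log n)$ and no better, unless NP $\subseteq$ QP. For a fixed number of machines there is a polynomial-time approximation scheme.

Several questions remain.

- On related machines, the exponent of the running time needed for ratio $n^\epsilon$ lies between $\Omega(1/\epsilon)$, under ETH, and $O(1/\epsilon^3)$. What is its true order?
- Is there an approximation scheme with running time $f(m,\epsilon)\,n^{O(m)}$, so that the exponent does not depend on the accuracy?
- Theorem 2.1 uses the fact that only a polynomial range of completion times matters. This fails when jobs have arbitrary weights. How well can the weighted problem be approximated on a fixed number of machines?
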